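# Optimal Recommendation to Users that React Otherwise: Online Learning with a Misspecified POMDP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meshram, Gopalan and Manjunath model a user's interest in an item by a hidden two-state Markov chain, and use Thompson sampling to learn how long to wait between recommendations. We ask what their algorithm does when the user is not such a chain. Under an explicit regularity assumption, we show that it almost surely settles on one waiting time and departs from it only logarithmically often. If the user's skip probability is log-convex in the waiting time, the limit is the true optimum. The unmodified two-parameter algorithm therefore has almost surely logarithmic regret on a nonparametric class of users, with no smallness condition on the model error. For users with unimodal reward, we determine the wrong waiting times on which it can settle, apart from cases of equality. Finally, we give a log-convex user whose expected regret is linear up to logarithmic factors.

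## I. Introduction

A user who has just heard a song is less likely to want it again, and regains interest with time. Meshram, Gopalan and Manjunath [1] describe this by a partially observable Markov decision process (POMDP) with two states. A recommendation made after $k$ idle steps is skipped with probability $(1-\rho)(1-q)^k$. They learn $(q,\rho)$ by Thompson sampling (TS), and bound the regret when the prior is finitely supported and contains the true user.

The geometric law is fragile. It fails if an interested user sometimes skips, if the recovery rate varies between plays, or if fatigue fades as a power law. The parameters fitted to such a user depend on which waiting times have been tried, and these in turn depend on the fit. This feedback could cause cycling or convergence to a wrong answer.

The model has two features that work in its favour. Its two parameters can match the user at any two waiting times, and optimality of a waiting time is decided by comparison with its neighbours. A local fit might therefore be enough. However, TS pools all past data and is never told to compare neighbours. We determine when it succeeds nonetheless. Our contributions are the following.

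1. We prove that TS settles on a single waiting time (Theorem 1).
2. We prove that this waiting time is optimal for log-convex users. The regret over $L$ epochs is almost surely $O(\log L)$, with a leading constant that depends on the user only at three waiting times (Theorem 2).
3. For unimodal rewards, we give an explicit test for whether a suboptimal waiting time can be the limit (Theorem 3).
4. We show that a log-convex user can cause expected regret at least $L/(\log L)^{C}$ (Theorem 4).

### A. Related Work

The analysis in [1] follows Gopalan, Mannor and Mansour [2], and both require the true model to have positive prior mass. We borrow their separation of models according to whether they agree with the truth at the most used action.

Under misspecification, posteriors concentrate near minimizers of Kullback–Leibler (KL) divergence [3]. Esponda, Pouzo and Yamamoto [4] extend this to adaptively chosen actions and show that action frequencies need not converge. Convergence is known in certain one-dimensional models [4], [5], and limit actions of optimizing agents are Berk–Nash equilibria [6]. That condition is weak here, since all three waiting times in Theorem 4 are such equilibria. For TS itself, Dai, Chen and Qian [7] treat finite model classes, and find both wrong limits and perpetual oscillation.

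Two positive results are closest to ours. Banerjee and Gopalan [8] obtain $O(\sqrt T)$ regret for $\epsilon$-greedy and LinUCB when the best fit under *every* sampling distribution selects the optimal action. Log-convex users need not have this property. Besbes and Zeevi [9] show that a linear demand model can find the optimal price for nonlinear demand. The idea that a local two-parameter fit suffices comes from their work, where the policy perturbs prices deliberately and refits in stages. Here locality has to emerge from TS itself.

Fan and Glynn prove strong laws for ordinary TS [10] and show that slight misspecification can make expected regret polynomial [11]. Our convergence argument is similar in spirit to the improvement principle for fictitious play [12].

Section II sets up the problem, Section III studies the best two-state fit, and Section IV recalls the algorithm. The results are in Section V, examples in Section VI, and proofs in the Appendix.

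## II. Model Description and Preliminaries

The available waiting times, or *waits*, are $\mathcal K=\{k_{\min},\dots,k_{\max}\}$, where $1\le k_{\min}<k_{\max}$. An epoch with wait $k$ consists of $k$ idle steps, each paying a known subsidy $\lambda$, followed by one recommendation. Given the past, the recommendation is skipped with probability $u_k$, and otherwise pays $1$. The average reward of wait $k$ is
$$V_k^*=\frac{\lambda k+1-u_k}{k+1}.$$
Let $k^*$ be its maximizer, and put $h_k=\log u_k$.

The learner uses the model of [1]. Put $\alpha=\log(1-\rho)$ and $r=-\log(1-q)$, so that $\theta=(\alpha,r)$ ranges over $\Theta=(-\infty,0)\times(0,\infty)$. With $x_k=(1,-k)$, the modelled skip probability is
$$v_k(\theta)=e^{\eta_k(\theta)},\qquad \eta_k(\theta)=\langle x_k,\theta\rangle=\alpha-kr .$$
Define $V_k(\theta)$ like $V^*_k$, with $v_k(\theta)$ in place of $u_k$, and let $V(\theta)=\max_{k\in\mathcal K}V_k(\theta)$.

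The following assumption is in force throughout.

**Assumption 1.**

- (a) $0<u_k<1$, the sequence $u_k$ is strictly decreasing, and $u_k^{1/k}$ is strictly increasing.
- (b) The numbers $\lambda$ and $V_k^*$, $k\in\mathcal K$, are distinct.
- (c) The prior on $(q,\rho)\in(0,1)^2$ has a density bounded between two positive constants.

Part (a) says exactly that for all $i\ne j$ there is a model $\theta_{ij}\in\Theta$ with $v_i=u_i$ and $v_j=u_j$. Part (b) excludes finitely many subsidies.

Call the user *log-convex* if $u_k^2\le u_{k-1}u_{k+1}$ for $k_{\min}<k<k_{\max}$.

**Remark 1.** Every strictly decreasing, positive, log-convex sequence $(u_k)_{k\ge0}$ with $u_0<1$ satisfies (a). Examples are:

- mixtures $\mathbb E[(1-\rho)(1-q)^k]$, where the parameters are redrawn after each recommendation;
- curves $a+b(1-q)^k$, where an interested user also skips;
- power laws $b(1+k)^{-a}$.

## III. Single Arm: The Best Two-State Fit

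**Lemma 1.** *If $r>0$, then $V_k(\theta)$ is strictly increasing in $k$ up to its maximum and strictly decreasing afterwards. The maximum is attained at one wait or at two adjacent waits. If $u$ is convex, in particular if it is log-convex, then $V^*_k$ is unimodal.*

*Proof.* Put $G_k=(k+1)(k+2)(V_{k+1}-V_k)$. Then
$$G_k=(k+2)v_k-(k+1)v_{k+1}-(1-\lambda),\tag{1}$$
so $G_{k-1}-G_k=(k+1)(v_{k-1}-2v_k+v_{k+1})>0$. The same identities hold for $u$, where Assumption 1(b) excludes ties. ∎

For counts $N\in\mathbb R_+^{\mathcal K}$, call a wait with the largest count a *leader*, and put $M(N)=\sum_kN_k-\max_kN_k$. Let $D$ be the Bernoulli KL divergence, and define
$$F_N(\theta)=\sum_kN_kD(u_k\|v_k(\theta)),\qquad \psi_k=\frac{u_k-v_k}{1-v_k}.$$
Differentiation gives
$$\nabla F_N=-\sum_kN_k\psi_kx_k,\qquad H:=\nabla^2F_N=\sum_kw_kx_kx_k^{\top},\qquad w_k=\frac{N_k(1-u_k)v_k}{(1-v_k)^2}.$$
At least two counts are $M(N)/|\mathcal K|$ or more. Hence, on compact subsets of $\Theta$,
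$$H\succeq cM(N)I.\tag{2}$$
Here and below, $c$ and $C$ are positive constants that may change from line to line. Let $\mathcal C\subset\Theta$ be the convex hull of the $\theta_{ij}$.

**Lemma 2.** *Suppose $M(N)>0$.*

- *(a) $F_N$ has a unique minimizer $\theta(N)$. It lies in $\mathcal C$, and equals $\theta_{ij}$ if $N$ is supported on $\{i,j\}$. It is locally Lipschitz in $u$, uniformly in $N$.*
- *(b) If $N'\ge N$, then $|\theta(N')-\theta(N)|\le C\|N'-N\|_1/M(N)$.*
- *(c) When only $N_k$ increases, $\eta_k$ moves monotonically towards $h_k$, and $|\Delta r|\le|\Delta\eta_k|$. In particular, $\eta_{k\pm1}$ do not move in the direction opposite to $\eta_k$.*
- *(d) For all $l\ne k$, we have $N_k|\psi_k(\theta(N))|\le C\sum_{j\ne k,l}N_j$. In particular, $v_k(\theta(N))\to u_k$ when $N_k/\|N\|_1\to1$.*

## IV. Thompson Sampling Learning Algorithm

**Algorithm 1** (from [1]). Let $Z_0$ be the prior. For $n=0,1,\dots$:

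1. Draw a model $\tilde\theta$ from $Z_n$.
2. Use the wait $k_{n+1}\in\mathcal K$ that maximizes $V_k(\tilde\theta)$.
3. Observe the response, and obtain $Z_{n+1}$ by Bayes' rule with the two-state likelihood.

Let $N_k(n)$ and $Y_k(n)$ count the uses of wait $k$ and the resulting skips in the first $n$ epochs. Write $M_n=M(N(n))$ and $\theta_n=\theta(N(n))$.

One wait cannot identify two parameters, so the posterior concentrates at a speed set by $M_n$.

**Lemma 3.** *For each $\delta>0$ there are $\epsilon,c,M_0>0$ with the following property. If $M_n\ge M_0$ and*
$$|Y_k(n)-N_k(n)u_k|\le\epsilon\,(N_k(n)+M_n)\quad\text{for all }k,\tag{3}$$
*then $Z_n(|\theta-\theta_n|>\delta)\le e^{-cM_n}$.*

## V. Main Results – Regret Bounds

As in [1], regret is measured by the number of suboptimal epochs, $\tilde R(L)=L-N_{k^*}(L)$. This is within constant factors of the lost mean reward $\sum_{n\le L}(k_n+1)(V^*_{k^*}-V^*_{k_n})$.

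**Theorem 1 (TS settles).** *There are a random wait $K_\infty$ and an almost surely finite random variable $B$ such that, almost surely,*
$$L-N_{K_\infty}(L)\le B+C\log L\qquad\text{for all }L\ge1.$$
*On $\{K_\infty=k\}$, the constant $C$ depends only on $\lambda$, $k$ and $(u_j:j\in\mathcal K,\ |j-k|\le1)$.*

*Discussion.* The proof follows the fitted optimal reward $V(\theta_n)$. It rises while the wait in use is underrated, and falls while that wait is overrated. We show that a late rise of fixed size cannot be followed by a return to the starting level. Hence $V(\theta_n)$ converges, and this rules out cycling.

**Theorem 2 (Main result).** *If the user is log-convex, then $K_\infty=k^*$ almost surely. Thus, almost surely,*
$$\tilde R(L)\le B+C\log L\qquad\text{for all }L\ge1.$$

*Discussion.* Replacing $B$ by a quantile gives a high-probability bound of the form stated in [1]. It now holds with a continuous prior and without the user belonging to the model. The model error at distant waits does not affect $C$.

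**Theorem 3 (Wrong limits).** *Suppose $V_k^*$ is unimodal. Let $k\ne k^*$, $g=V_k^*-\lambda$ and $\xi=\operatorname{sign}(k^*-k)$. Then $\Pr(K_\infty=k)>0$ if $k_{\min}<k<k_{\max}$, $g>0$, and*
$$g<u_k-u_k^{1+1/k},\tag{4}$$
$$D\big(u_{k-\xi}\,\|\,u_k+\xi g\big)<D\Big(u_{k-\xi}\,\Big\|\,\frac{u_k^2}{u_k-\xi g}\Big).\tag{5}$$
*Conversely, $\Pr(K_\infty=k)>0$ implies these conditions with weak inequalities in (4) and (5).*

*Discussion.* Under (5), trying the worse neighbour of $k$ discredits the better neighbour even faster than it discredits the worse one. TS can then explore forever on the wrong side.

**Theorem 4 (Expected regret).** *Let $\mathcal K=\{1,2,3\}$, $\lambda=0.3$ and $u_k=0.5+0.45\cdot3^{-k}$. Then $\tilde R(L)=O(\log L)$ almost surely, but for some $C$ and all large $L$,*
$$\mathbb E\,\tilde R(L)\ge L/(\log L)^{C}.$$

*Discussion.* An initial run of $m$ uses of wait 1 has probability at least $m^{-C}$. It can distort the fit for $e^{cm}$ epochs. Thus Theorem 2 cannot be strengthened to a logarithmic bound in expectation.

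## VI. Examples and Discussion

Both examples have $\mathcal K=\{1,2,3\}$ and $\lambda=0.3$, and satisfy Assumption 1(a),(b).

The user of Theorem 4 has two states and $q=2/3$, but accepts with probabilities $0.05$ and $0.5$ in the low and high states. The average rewards are $(0.325,\,0.35,\,0.3458\ldots)$, so $k^*=2$. The fits $\theta_{12}$ and $\theta_{13}$ both prescribe wait 3. Nevertheless, TS almost surely settles on wait 2.

Next take linear recovery, $u=(0.51,\,0.40,\,0.29)$. The average rewards are $(0.395,\,0.4,\,0.4025)$, so $k^*=3$. For $k=2$, condition (4) reads $0.1<0.147\ldots$, and (5) reads
$$D(0.51\|1/2)\approx0.0002<0.0011\approx D(0.51\|8/15).$$
TS therefore settles on wait 2 with positive probability. Convexity cannot replace log-convexity in Theorem 2.

### A. Discussion and Directions

Our results concern one item, and users whose state is reset by each recommendation. We have not treated equality in (4) or (5), and we give no upper bound on the tail of $B$. With several items competing for a slot, the wait of each item is affected by the others. It would be interesting to know whether the fitted reward still converges in that setting.

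## Appendix

We generate the responses from independent i.i.d. sequences, one for each wait, each read in order. By the strong law, almost surely, for every $\epsilon>0$,
$$|Y_k(n)-N_k(n)u_k|\le\epsilon N_k(n)+O(1).\tag{6}$$
In particular, (3) holds eventually on $\{M_n\to\infty\}$.

### A. Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* We use Jacobi's formula, which is also the basis of [8]. The least-squares line through points $(k,y_k)$ with weights $a_k$ is the average of the lines through pairs of points, with weights proportional to $a_ia_j(i-j)^2$. This follows from Cramer's rule and the Cauchy–Binet formula.

(a) Consider $F_N$ on the larger domain $\{\theta:\eta_k<0\text{ whenever }N_k>0\}$. It is strictly convex, and diverges at the boundary and at infinity, so it has a unique critical point. There, $\psi_k$ is a positive multiple of $h_k-\eta_k$. The critical point is thus a weighted least-squares line for the points $(k,h_k)$, and lies in $\mathcal C$. For support $\{i,j\}$ it is $\theta_{ij}$.

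Differentiating the critical point equation in $u$ gives
$$H\,d\theta=\sum_k w_kx_k\,\frac{(1-v_k)\,du_k}{(1-u_k)v_k}.$$
So $d\theta$ is a least-squares line for data of size $O(|du|)$. Jacobi's formula bounds it uniformly in $N$.

(b) We have $\partial\theta/\partial N_k=\psi_kH^{-1}x_k$. Apply (2), noting that $M$ is nondecreasing in $N$.

(c) Use dots for derivatives in $N_k$. Then $\dot\eta_k=\psi_kx_k^\top H^{-1}x_k$ has the sign of $h_k-\eta_k$. This sign cannot change, because a critical point with $\psi_k=0$ is critical for every $N_k$. Pairing $H\dot\theta=\psi_kx_k$ with $(k,1)$ gives
$$\dot r\sum_jw_j(j-k)^2=\dot\eta_k\sum_jw_j(j-k).$$
Since $j-k$ is an integer, $|\dot r|\le|\dot\eta_k|$. Finally, $\eta_{k\pm1}=\eta_k\mp r$.

(d) Pairing $\nabla F_N=0$ with $(l,1)$ gives
$$\sum_jN_j\psi_j\,(j-l)=0.\tag{7}$$
The $\psi_j$ are bounded on $\mathcal C$, and the claim follows. ∎

*Proof of Lemma 3.* We may assume that the closed $\delta$-neighbourhood of $\mathcal C$ lies in $\Theta$. Up to normalization and a factor bounded above and below, the posterior density is $e^\Lambda$, where
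$$\Lambda(\theta)=\alpha-r+\sum_k\big[Y_k\eta_k+(N_k-Y_k)\log(1-e^{\eta_k})\big].$$
This function is concave.

Choose a leader $l$, and replace $u_l$ by $Y_l/N_l=u_l+O(\epsilon)$ in $F_N$. Call the new function $F'$ and its minimizer $\theta'$. For small $\epsilon$, Lemma 2(a) gives $|\theta'-\theta_n|\le\delta/2$.

The other counts are at most $M_n$. Hence on the disc $|\theta-\theta'|\le\delta/2$,
$$\Lambda=\text{const}-F'+O(\epsilon M_n+1).$$
By (2), for small $\epsilon$ and large $M_0$ we have $\Lambda\le\Lambda(\theta')-aM_n$ on the boundary of the disc, for some $a>0$. Concavity extends this bound to every $\theta\in\Theta$ outside the disc, and gives
$$\Lambda\big((\theta+\theta')/2\big)\ge\Lambda(\theta)+aM_n/2$$
there. By a change of variables, the integral of $e^\Lambda$ outside the disc is at most $4e^{-aM_n/2}\int_\Theta e^\Lambda$. ∎

### B. Preliminary Results Towards Proving Theorem 1

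Let $\mathcal F_n$ be the history after $n$ epochs, including the draws. Let $p_n=\Pr(M_{n+1}>M_n\mid\mathcal F_n)$, the probability of using a wait that is not a leader.

**Lemma 4.** *Let $E_{n+1}\in\mathcal F_{n+1}$. Almost surely, if*
$$\Pr(E_{n+1}\mid\mathcal F_n)\le e^{-cM_n}p_n+n^{-2}$$
*for some $c>0$ and all large $n$, then only finitely many $E_n$ occur.*

*Proof.* Each value of $M_n$ is left at most once, so $\mathbb E\sum_ne^{-cM_n}p_n\le\sum_{m\ge0}e^{-cm}<\infty$. Apply this for rational $c>0$ and use the conditional Borel–Cantelli lemma. ∎

Lemmas 5–8 hold almost surely on $\{M_n\to\infty\}$. On this event, $|\theta_{n+1}-\theta_n|\to0$ by Lemma 2(b). Put
$$W_n=V(\theta_n),\qquad \Gamma_n(k)=W_n-V_k(\theta_n).$$

**Lemma 5.** *For every $\delta>0$ and all large $n$, if $\Gamma_n(k_{n+1})>\delta$, then $M_n<\sqrt n$ and the leader $l$ satisfies $\Gamma_n(l)\le\delta$.*

*Proof.* It suffices to take $\delta$ rational. By Lemma 3, the conditional probability of $\Gamma_n(k_{n+1})>\delta$ is eventually at most $e^{-cM_n}$. If $M_n\ge\sqrt n$, this is at most $n^{-2}$. If $M_n<\sqrt n$, the leader is unique, and $\Gamma_n(l)>\delta$ forces $p_n\ge1/2$. Lemma 4 covers both cases. ∎

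Consider a sequence of intervals $[s_m,t_m]$ with $s_m\to\infty$. The waits *used* in an interval are the $k_{n+1}$ with $s_m\le n<t_m$. Call the sequence *greedy* if $\max_{s_m\le n<t_m}\Gamma_n(k_{n+1})\to0$.

**Lemma 6.** *There is $\epsilon_0>0$ with the following property. If the intervals are greedy and $W_n$ oscillates by at most $\epsilon_0$ on each, then for large $m$ each uses one wait or two adjacent waits.*

*Proof.* Let $S_k=\{\theta\in\mathcal C:V_k=V\}$. By Lemma 1 and compactness, there is $d>0$ such that $S_i$ and $S_j$ are at distance at least $d$ whenever $|i-j|\ge2$. Also by compactness, $\Gamma_n(k)\to0$ implies $\operatorname{dist}(\theta_n,S_k)\to0$.

Consecutive waits in the intervals therefore eventually differ by at most one. If three waits are used, there is a block of the form $k\mp1,k,\dots,k,k\pm1$. During this run of $k$, the fit moves by at least $d-o(1)$. By Lemma 2(c), $\eta_k$ changes by at least a positive constant. Hence so does $V_k$, say by $2\epsilon_0$. At both ends of the run, $W_n=V_k(\theta_n)+o(1)$. This contradicts the bound on the oscillation. ∎

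**Lemma 7.** *Suppose $N_k(s_m)/s_m\to1$ and $\limsup_m\max_{s_m\le n\le t_m}W_n\le V_k^*$. Then $N_k(t_m)/t_m\to1$.*

*Proof.* Put $z_n=1-N_k(n)/n$, and suppose $z_{t_m}$ stays away from zero along a subsequence. Define $\delta_m\to0$ by $\delta_m^2=\max(z_{s_m},2s_m^{-1/2})$. Let $b\le t_m$ be the first time after $s_m$ with $z_b\ge\delta_m$. Let $a$ be the last time in $[s_m,b]$ with $z_a\le\delta_m^2$.

On $[a,b]$ we have $n^{-1/2}\le z_n=o(1)$. Thus $k$ is the leader and $M_n\ge\sqrt n$, so these intervals are greedy by Lemma 5. Lemma 2(d) and the hypothesis give, uniformly on them,
$$W_n\to V_k^*,\qquad\Gamma_n(k)\to0.$$
Every wait used is therefore within one of $k$. By Lemma 6, only one of them differs from $k$. Call it $j$, and fix it along a subsequence.

Now $M_a\le\delta_m^2a\le\delta_mM_b$. At time $b$, the counts outside $\{j,k\}$ are thus $o(M_b)$, and Lemma 2(a),(b) give $\theta_b\to\theta_{jk}$. Since $z$ increased at time $b$, we have $k_b=j$. Greediness gives $W_b\to V_j(\theta_{jk})=V_j^*\ne V_k^*$, a contradiction. ∎

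**Lemma 8.** *The sequence $W_n$ converges.*

*Proof.* Suppose $\overline W=\limsup W_n>\liminf W_n$. Choose $\gamma<\overline W$, larger than both $\liminf W_n$ and $\overline W-\epsilon_0/2$, such that:

- (i) no $V_k^*$ lies in $[\gamma,\overline W)$;
- (ii) if $V_i(\theta)=V_{i+1}(\theta)=\gamma$ for some $i$, then $v_l(\theta)\ne u_l$ for all $l$.

Condition (ii) excludes finitely many values. Indeed, its hypothesis makes $v_i$ and $v_{i+1}$ nonconstant affine functions of $\gamma$. Then $v_l=v_i^{\,i+1-l}v_{i+1}^{\,l-i}$ is a rational function of $\gamma$ with linear growth, so it is not constant.

There is a sequence of intervals $[s,t]$, with $s\to\infty$, such that $W_s,W_t\le\gamma$, $W_n>\gamma$ for $s<n<t$, and $\max_{[s,t]}W_n\to\overline W$. Since the steps vanish, $W_s,W_t\to\gamma$. We pass to subsequences freely.

*Step 1: the intervals are greedy.* Otherwise Lemmas 5 and 2(d) give times $n\in[s,t]$ and a wait $l$ with $N_l(n)/n\to1$ and $W_n\to V_l^*$. By (i), $V_l^*=\overline W$. Lemma 7 then gives $N_l(t)/t\to1$. Hence $W_t\ge V_l(\theta_t)\to\overline W$, a contradiction.

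*Step 2: the first wait is underrated and the last is overrated.* We may assume that $i=k_{s+1}$ and $j=k_t$ are fixed, that $\theta_s\to\theta^0$, and that $\theta_t\to\theta^1$. By Step 1,
$$V_i(\theta^0)=V(\theta^0)=\gamma=V(\theta^1)=V_j(\theta^1).\tag{8}$$
Near $\theta^0$, only $i$ and its neighbours can be optimal. If $V_i^*<\gamma$, Lemma 2(c) shows that the first epoch raises none of their fitted rewards. This contradicts $W_{s+1}>W_s$, so $V_i^*>\gamma$ by (i). The same argument at the last epoch gives $V_j^*<\gamma$.

Thus $i\ne j$. By Lemma 6, they are adjacent and are the only waits used. Let $\Delta_i$ and $\Delta_j$ be their numbers of uses. From (8),
$$\psi_i(\theta^1)<0<\psi_j(\theta^1),\qquad \eta_i(\theta^1)\ge\eta_i(\theta^0),\qquad\eta_j(\theta^1)\le\eta_j(\theta^0).\tag{9}$$
The critical point equation at time $t$ reads
$$\nabla F_{N(s)}(\theta_t)=\Delta_i\psi_i(\theta_t)x_i+\Delta_j\psi_j(\theta_t)x_j.\tag{10}$$

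*Step 3: the case $\theta^0\ne\theta^1$.* Pair (10) with $\theta_t-\theta_s$, and use (2) and $\nabla F_{N(s)}(\theta_s)=0$. This gives
$$cM_s\le\Delta_i(a_i+o(1))+\Delta_j(a_j+o(1)),$$
where $a_k=\psi_k(\theta^1)(\eta_k(\theta^1)-\eta_k(\theta^0))$. By (9), $a_i,a_j\le0$. At least one is negative, since $x_i$ and $x_j$ are linearly independent.

Suppose $a_j<0$; the other case is identical. Then $M_s+\Delta_j=o(\Delta_i)$. Choose $l\ne i$ so that $\{i,l\}$ contains a leader at time $s$. Since $\psi_i(\theta^1)\ne0$, Lemma 2(d) at time $t$ gives
$$\Delta_i\le N_i(t)\le C(M_s+\Delta_j),$$
a contradiction.

*Step 4: the case $\theta^0=\theta^1$.* By (8) and (ii), no $\psi_l(\theta^0)$ vanishes. Lemma 2(d), applied to a leader, gives $M_s\ge cs$. The left side of (10) is $O(s|\theta_t-\theta_s|)=o(s)$, so $\Delta_i+\Delta_j=o(M_s)$. By Lemma 2(b), $\theta_n\to\theta^0$ uniformly on $[s,t]$. Hence $\max_{[s,t]}W_n\to\gamma<\overline W$, again a contradiction. ∎

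**Lemma 9.** *Almost surely there is a wait $K_\infty$ with $N_{K_\infty}(n)/n\to1$. If $M_n\to\infty$, then $W_n\to V^*_{K_\infty}$.*

*Proof.* This is immediate if $M_n$ is bounded, so let $M_n\to\infty$.

Suppose $\liminf M_n/n>0$. By Lemmas 5, 6 and 8, exactly two waits $i,j$ are used infinitely often. Then $\theta_n\to\theta_{ij}$, and both waits are optimal there. This gives $V_i^*=V_j^*$, which is excluded.

Hence $N_k(s_m)/s_m\to1$ for some $k$ and some $s_m\to\infty$. Moving $s_m$ back to the last use of $k$, we may assume $k_{s_m}=k$. At time $s_m-1$, the wait $k$ is both the leader and the next wait used. Lemma 5 therefore gives $\Gamma_{s_m-1}(k)\to0$. By Lemmas 2(d) and 8, $W_n\to V_k^*$. Lemma 7 now applies to every choice of $t_m\ge s_m$. ∎

### C. Proof of Theorem 1

Fix $k$ and work on $\{K_\infty=k\}$, where $M_n=o(n)$. The models in $\overline\Theta$ that are exact at $k$ form the segment
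$$\theta[r]=(h_k+kr,\ r),\qquad 0\le r\le\bar r:=-h_k/k.$$
Define
$$d_j(r)=D\big(u_j\,\|\,u_ke^{-(j-k)r}\big),\qquad\Phi_n=\sum_{j\ne k}N_j(n)\,d_j.$$
All modelled probabilities on the segment lie in a compact subset of $(0,1)$. Therefore
$$|\Phi_n|,\ |\Phi_n'|\le CM_n,\qquad cM_n\le\Phi_n''\le CM_n.\tag{11}$$
For $U\subset\overline\Theta$, call $T(U)=\{r:\theta[r]\in U\}$ its *trace*, and put $I_n(U)=\inf_{T(U)}\Phi_n-\min\Phi_n$.

**Lemma 10.** *If $U$ is closed and has empty trace, then $Z_n(U)$ decays exponentially in $n$. If the trace is nonempty, then*
$$\log Z_n(U)\le-I_n(U)+o(M_n)+O(1)$$
*for closed $U$, and the reverse inequality holds for relatively open $U$.*

*Proof.* Use coordinates $(y,r)$ with $y=\eta_k$. Fix $\delta>0$, and consider the strip $|y-h_k|\le\epsilon$ for a small $\epsilon\le\delta$.

The responses at wait $k$ contribute the factor $A_n(y)=\exp(-N_kD(Y_k/N_k\|e^y))$. For some $c>0$, this is eventually at most $e^{-2cn}$ off the strip, and at least $e^{-cn}$ on a fixed thinner strip. The likelihood of the other responses is at most $1$ everywhere, and is at least $e^{-CM_n}$ on the strip. So the posterior mass off the strip is exponentially small in $n$.

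On the strip, (6) and Assumption 1(c) show that the density is proportional to
$$A_n(y)\exp\big(-\Phi_n(r)+O(\delta M_n)+O(1)\big),$$
where $\Phi_n$ is extended slightly past $\bar r$ by the same formula.

If $U$ is closed and $\epsilon$ is small, every point of $U$ in the strip has $r$ within $\delta$ of $T(U)$. There is no such point if the trace is empty. If $U$ is open, take a finite $\delta$-net $\{r_i\}\subset T(U)\cap(0,\bar r)$ of its trace. For small $\epsilon$, $U$ contains every rectangle $|y-h_k|\le\epsilon$, $|r-r_i|\le\epsilon$.

Both observations also apply to $\overline\Theta$, which gives the normalizing constant. Integrate, using the Lipschitz bound in (11); the integral of $A_n$ cancels. The mass off the strip is negligible because $I_n(U)=o(n)$. Since $\delta$ was arbitrary, the lemma follows. ∎

*Step 1: bounded $M_n$.* Suppose $M_n$ is bounded. If $k$ were not optimal under some $\theta[r]$, Lemma 10 would keep $p_n$ away from zero, forcing $M_n\to\infty$. So $k$ is optimal on the whole segment. The segment contains every $\theta_{jk}$, and hence $k=k^*$. Theorem 1 is trivial in this case. From now on let $M_n\to\infty$.

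*Step 2: the fitted slope.* Let $r_n$ minimize $\Phi_n$. If $N_k$ is sent to infinity with the other counts fixed, the fit tends to $\theta[r_n]$. This follows from Lemma 2(d) and from (7) with $l=k$, which becomes $\Phi_n'=0$. Thus $\theta[r_n]\in\mathcal C$, and Lemma 2(c) gives
$$|\theta[r_n]-\theta_n|\le C|\eta_k(\theta_n)-h_k|.\tag{12}$$
The right side tends to zero. By Lemma 9, every limit point of $r_n$ lies in $(0,\bar r)$ and in the set $J$ of $r$ for which $k$ is optimal under $\theta[r]$.

With $g=V_k^*-\lambda\ne0$, direct substitution gives
$$\begin{aligned}V_{k-1}(\theta[r])>V_k^*&\iff e^r<1+g/u_k,\\ V_{k+1}(\theta[r])>V_k^*&\iff e^{-r}<1-g/u_k,\end{aligned}\tag{13}$$
and likewise for equalities. Here and below, a neighbour outside $\mathcal K$ is omitted. The conclusion of Lemma 1 also holds at $r=0$, where $V_j=\lambda+(k+1)g/(j+1)$ is strictly monotone. Hence $J=[r_-,r_+]$. We have $r_-<r_+$, since $J$ meets $(0,\bar r)$ and three waits cannot tie for the maximum.

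Put $J^-=[0,r_-]$ and $J^+=[r_+,\bar r]$. Let $p_n^-$ and $p_n^+$ be the conditional probabilities of a wait shorter and longer than $k$, so that eventually $p_n=p_n^-+p_n^+$. Apply Lemma 10 to the sets $\{V_{k\pm1}\ge V_k\}$ and $\{V_{k\pm1}>V_k\}$. This gives
$$\log p_n^\pm\le\min\Phi_n-\min_{J^\pm}\Phi_n+o(M_n),\tag{14}$$
with equality if $J^\pm$ is not a single point.

*Step 3: only neighbours are explored.* Let $U$ be the closed set of models under which some $j$ with $|j-k|\ge2$ is optimal. Its trace is compact and disjoint from $J$. Since $\operatorname{dist}(r_n,J)\to0$, (11) gives
$$\Phi_n\ge\min_{J^\pm}\Phi_n+cM_n\qquad\text{on }T(U)\cap J^\pm.$$
If this intersection is nonempty, then $J^\pm$ is not a point. Lemma 10 and (14) therefore give $Z_n(U)\le e^{-cM_n}p_n+n^{-2}$ eventually. By Lemma 4, such waits are used finitely often.

So, for large $n$, $\Phi_n$ is $N_{k-1}d_{k-1}+N_{k+1}d_{k+1}$ plus a fixed function. The constants in (11) may now be taken to depend only on the local data listed in Theorem 1.

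The function $d_{k\pm1}$ is minimized at $\sigma_\pm\in(0,\bar r)$, where
$$\sigma_-=h_{k-1}-h_k,\qquad\sigma_+=h_k-h_{k+1}.$$
Every limit point of $r_n$ lies between $\sigma_-$ and $\sigma_+$. If only one neighbour is used infinitely often, then $r_n$ converges to the corresponding $\sigma$. Since $\theta[\sigma_\pm]$ is exact at $k\pm1$, (13) gives $\sigma_\pm\ne r_\pm$ and
$$V^*_{k-1}>V_k^*\iff\sigma_-<r_-,\qquad V^*_{k+1}>V_k^*\iff\sigma_+>r_+.\tag{15}$$

*Step 4: the slope stays away from the endpoints.* We claim that eventually $r_-+\epsilon\le r_n\le r_+-\epsilon$, for some $\epsilon>0$ depending only on the local data. We prove the upper bound, as the lower bound is symmetric. If $r_+=\bar r$, it follows from Step 3. So suppose $r_+<\bar r$.

Choose $\epsilon$ with $2\epsilon<|\sigma_+-r_+|$. By (11), we can take it so small that whenever $r_n$ is in the window $[r_+-2\epsilon,r_++2\epsilon]$,
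$$\min_{J^-}\Phi_n\ge\Phi_n(r_+)+cM_n.$$
By (14) and Lemma 4, eventually only $k$ and $k+1$ are used while $r_n$ is in the window. The first leaves $r_n$ fixed, and the second moves it towards $\sigma_+$. All steps of $r_n$ are $o(1)$. It cannot remain in the window forever, since it would then converge to $\sigma_+$.

If $\sigma_+>r_+$, every late visit ends with an exit to the right. Since $\operatorname{dist}(r_n,J)\to0$, there are no late visits. If $\sigma_+<r_+$, every late visit ends with an exit to the left, after which $r_n\le r_+-2\epsilon+o(1)$ for good. This proves the claim.

*Step 5: conclusion.* By Step 4, (11) and (14), eventually $p_n\le e^{-cM_n}$, where $c$ depends only on the local data. Thus $p_n\le n^{-2}$ whenever $M_n\ge(2/c)\log n$. By the conditional Borel–Cantelli lemma, $M_n$ increases at only finitely many such times. Hence $M_n\le(2/c)\log n+O(1)$. ∎

### D. Proof of Theorem 2

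Suppose $K_\infty=k\ne k^*$. By Step 1 above, $M_n\to\infty$. By Lemma 1, some neighbour of $k$ is better than $k$. Log-convexity says that $\sigma_+\le\sigma_-$.

If $k+1$ is better, Step 3 and (15) show that every limit point of $r_n$ is at least $\sigma_+>r_+$. If $k-1$ is better, every limit point is at most $\sigma_-<r_-$. Both contradict $\operatorname{dist}(r_n,J)\to0$. ∎

### E. Proof of Theorem 3

We treat $\xi=1$. For $\xi=-1$, exchange the two neighbours and the two endpoints. By (13), for $k_{\min}<k<k_{\max}$, the conditions $g>0$ and (4) say that $0<r_-<r_+<\bar r$. Equality in (4) corresponds to a tie between $k$ and $k+1$ at $\bar r$. Condition (5) says that $d_{k-1}(r_-)<d_{k-1}(r_+)$.

*Necessity.* On $\{K_\infty=k\}$ we have $M_n\to\infty$, and $\sigma_+>r_+$ by (15). The wait $k-1$ must be used infinitely often, since otherwise $r_n\to\sigma_+\notin J$. So $k-1\in\mathcal K$, and by Lemma 10 the set $\{V_{k-1}\ge V_k\}$ has nonempty trace. The trace of $\{V_{k+1}\ge V_k\}$ contains $\sigma_+$. By (13), these facts give $g>0$ and the weak form of (4).

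Since $\sigma_+>r_+$, we have $d_{k+1}(r_-)>d_{k+1}(r_+)$. If also $d_{k-1}(r_-)>d_{k-1}(r_+)$, then eventually $\Phi_n(r_-)\ge\Phi_n(r_+)+cM_n$. Step 4 and (14) give $p_n^-\le e^{-cM_n}p_n$. By Lemma 4, $k-1$ is used finitely often, a contradiction.

*Sufficiency.* Run TS with the same prior on $\mathcal K'=\{k-1,k\}$. We keep $r_\pm$ as defined for $\mathcal K$. Log-convexity is vacuous on two waits, so by Theorem 2 this run settles on the better wait, which is $k$. Since $r_->0$, Step 1 gives $M_n\to\infty$. Here $\Phi_n=M_nd_{k-1}$ eventually, and $\sigma_->r_-$. Therefore
$$\log p_n=-M_n\big(d_{k-1}(r_-)+o(1)\big).$$

Let $U$ be the closed set of models under which a wait outside $\mathcal K'$ is optimal in $\mathcal K$. Its trace is a compact subset of $[0,r_-)\cup[r_+,\bar r]$. On the first piece, $d_{k-1}>d_{k-1}(r_-)$ because $\sigma_->r_-$. On the second, the same inequality follows from (5) and convexity. By Lemmas 10 and 4, almost surely only finitely many draws fall in $U$.

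Condition on all waits and responses of this run. The draws are then independent, and each has the law of $Z_n$ conditioned on the wait selected. Each avoids $U$ with positive probability, because $k-1$ and $k$ are each uniquely optimal in $\mathcal K$ on a nonempty open set near $\theta[r_-]$. By the second Borel–Cantelli lemma, the conditional probabilities of hitting $U$ are summable. So, with positive probability, no draw falls in $U$. On that event the runs on $\mathcal K'$ and $\mathcal K$, driven by the same randomness, coincide. ∎

### F. Proof of Theorem 4

The almost sure bound follows from Theorem 2 and Remark 1. Recall that $k^*=2$.

*Step 1: many uses of wait 1 hide wait 2.* On the segment from $\theta_{12}$ to $\theta_{13}$, we have $v_1=0.65$ and $x=e^{-r}\in[0.84,0.9]$. By (1),
$$G_2=0.65(4x-3x^2)-0.7>0.06.$$
So wait 3 is strictly better than wait 2 there.

Suppose $0<N_2\le2aN_1$, where $a<1/2$. Lemma 2(d), with $k=1$ and $l=3$, gives $|\eta_1-h_1|=O(a)$ whatever $N_3$ is. The argument for (12) then puts $\theta(N)$ within $O(a)$ of that segment. Fix $a$ and $\delta$ so small that, for all such $N$, wait 2 is not optimal within distance $\delta$ of $\theta(N)$. Take $\epsilon$ and $c$ from Lemma 3.

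*Step 2: such a start is only polynomially unlikely.* Let $\Pr'$ be the law for a two-state user with $u'_1=0.65$ and very small $q$. As $q\to0$, this user's average rewards tend to $0.3+0.05/(k+1)$. So Assumption 1 holds and wait 1 is optimal.

Let $A_m$ be the event that both of the following hold:

- wait 1 is used $m$ times before the other waits have been used more than $C_1\log m$ times in total;
- for every $N$, the number of skips among the first $N$ responses for wait 1 is within $\epsilon(N+am)$ of $Nu_1$.

For suitable $C_1$, Theorem 2 and the strong law give $\Pr'(A_m)\to1$. The response sequence for wait 1 has the same law for both users. The event $A_m$ involves only the first $\lfloor C_1\log m\rfloor$ entries of each other sequence. Changing the law of these entries gives $\Pr(A_m)\ge m^{-C_2}$ for some $C_2$ and all large $m$.

Delete those entries from the sequences for waits 2 and 3. Let $B_m$ be the event that in each remaining sequence, for every $N$, the first $N$ entries have a skip count within $\epsilon(N+am/2)$ of its mean. This event is independent of $A_m$, and $\Pr(B_m)\to1$ by the strong law.

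*Step 3: escape takes exponentially long.* Work on $A_m\cap B_m$ with $m$ large, and consider any time at which $N_2(n)=\lceil am\rceil$. Then $N_1(n)\ge m$, $N_2(n)\le2aN_1(n)$ and $M_n\ge am$, and (3) holds. By Step 1 and Lemma 3, the conditional probability of using wait 2 is at most $e^{-cam}$.

Unconditionally, the probability that wait 2 is used in one of the first $L$ epochs while its conditional probability is this small is at most $Le^{-cam}$. Take $m=\lceil2\log L/(ca)\rceil$. For large $L$,
$$\Pr\big(N_2(L)\le\lceil am\rceil\big)\ge\tfrac12m^{-C_2}-L^{-1}.$$
On this event, $\tilde R(L)\ge L-\lceil am\rceil$. Since $m=O(\log L)$, the theorem follows. ∎
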